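\documentclass[a4paper,11pt,reqno]{amsart}
\usepackage{amsmath,amssymb}

\newcommand{\R}{\mathbf{R}}
\newcommand{\Dsf}{\mathsf{D}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\eps}{\varepsilon}
\newcommand{\inn}{\mathrm{in}}
\newcommand{\out}{\mathrm{out}}
\DeclareMathOperator{\curl}{curl}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\sym}{sym}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\begin{document}
\title[Topological derivatives without ellipticity]{Topological derivatives without ellipticity for uniformly well-posed problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

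\begin{abstract}
$\phantom{x}$\\
\textbf{Purpose} Topological derivatives are usually justified one equation at a time. We ask for which differential operators they exist, and which corrector problem an automated procedure has to solve.\\
\textbf{Design/methodology/approach} The constraint consists of a pointwise nonlinear law and of linear differential operators with smooth coefficients, of any order and type. We determine the blow-up of the trial and test spaces by algebraic elimination.\\
\textbf{Findings} Suppose that the law, its derivative and the gradient of the cost integrand are Lipschitz, and that the adjoint state is bounded. Then uniform well-posedness implies that the topological derivative exists at almost every point off the interface, for every bounded measurable inclusion, and is given by a single formula. For constant coefficients and locally smooth stresses, the formula extends to convex holes under an algebraic condition. For homogeneous elliptic operators this condition says that the maximal minors of the symbol are coprime, and it is sharp: otherwise there are smooth data for which every hole, however small, changes the cost by at least a fixed amount.\\
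\textbf{Originality/value} The formula requires no ellipticity, constant rank, monotonicity or decay of the corrector. Under the above hypotheses we also decide for which homogeneous first order operators with constant coefficients the formal rule of Gangl and Sturm is correct. It can fail for the curl when zeroth order terms are perturbed.
\end{abstract}

\maketitle

\section{Introduction}

The topological derivative goes back to the bubble method of \cite{EKS} and received its mathematical definition in \cite{SZ}. If $\Omega_\eps$ arises from a design $\Omega$ by changing or removing the material in $\omega_\eps=z+\eps\omega$, the topological derivative of a cost $\cJ$ is
\begin{equation}\label{eq:def}
d\cJ(\Omega,\omega)(z):=\lim_{\eps\searrow0}\frac{\cJ(\Omega_\eps)-\cJ(\Omega)}{|\omega_\eps|}.
\end{equation}
When $\cJ$ depends on the solution of a partial differential equation (PDE), the main task is to show that the rescaled variation of the state converges to a corrector on $\R^d$.

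For linear constraints, the most general results we know concern holes for self-adjoint elliptic systems with the polynomial property \cite{NS} and inclusions for elliptic operators of order $2m$ \cite{ANV}. Maxwell's equations were treated separately in \cite{AVV}. With a nonlinear principal part, proofs are available for scalar monotone elliptic equations \cite{AB,GS20} and for magnetostatics \cite{GS21}.

Gangl and Sturm \cite{GS} proposed to replace such case by case derivations by one automated procedure, based on the Lagrangian method of Delfour \cite{De}. Their formula is formal, since the convergence to the corrector is assumed and the corrector space is only a formal limit of rescaled spaces. They suggest that the procedure applies to every differential operator which scales like the gradient. This raises the question of whether there is a general theorem behind the automation, and of what the corrector space is for a general operator.

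In this paper we answer both questions for constraints of the form
\[
\int_\Dsf A^\Omega(x,\cD u)\cdot\widetilde\cD\psi\,dx=0\quad\text{for all test functions }\psi,
\]
where $\cD$ and $\widetilde\cD$ are arbitrary matrices of linear differential operators with smooth coefficients. As in \cite{GS20}, the law and its derivative are Lipschitz and the adjoint state is bounded. The cost is a volume integral whose integrand has a Lipschitz gradient. The only structural hypothesis is that the perturbed problems are well posed uniformly in $\eps$. Theorem~\ref{thm:incl} shows that \eqref{eq:def} then exists at almost every point off the interface, for every bounded measurable $\omega$, and gives its value. The corrector space consists of the fields whose Fourier transform lies in a certain subspace $V(\xi)$. In general $V$ is found neither by taking the principal part of $\cD$ nor by freezing its coefficients, but a finite elimination computes it.

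Theorem~\ref{thm:hole} treats convex holes with natural boundary conditions, for constant coefficients and locally smooth stresses. The formula persists if a certain graded module is torsion-free. The proof uses no trace theorem, extension operator or Korn inequality. For homogeneous elliptic operators we obtain a dichotomy: either the maximal minors of the symbol are coprime and the formula holds, or there are smooth data for which the cost is discontinuous at $\eps=0$.

As an application, we show under the same hypotheses that the rule of \cite{GS} is correct for a homogeneous first order operator with constant coefficients exactly when its symbol is injective somewhere. We also treat a class of monotone evolution equations. Laws without growth conditions, such as the St.\,Venant--Kirchhoff material of \cite{GS}, are covered only conditionally, along load paths which are assumed to be uniformly regular.

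Several ingredients come from elsewhere. The description of a PDE by subspaces of fields and a pointwise law is standard for composites \cite{Mi}. The comparison of the rescaled state with a projection of the corrector is taken from \cite{GS20}, and the surjectivity argument follows Ekeland \cite{Ek}. The link between torsion-freeness and the cutting off of solutions is known as controllability in systems theory \cite{PS}; see also \cite{HNR}. We need a version of it that is uniform under rescaling.

\section{Topological derivatives for inclusions}\label{sec:incl}

\subsection{Class of problems}
Let $\Dsf\subset\R^d$ be open and bounded, and let
\[
\cD=\sum_{|\alpha|\le k}B_\alpha(x)\partial^\alpha,\qquad B_\alpha\in C^\infty(\Dsf)^{N\times m},
\]
with formal adjoint $\cD^*$. The vector $e=\cD u$ collects everything that enters the law or the cost. We call a closed subspace $X\subset L^2(\Dsf)^N$ a \emph{realization} of $\cD$ if it contains $\cD C_c^\infty(\Dsf)^m$ and each of its elements equals $\cD u$ for some distribution $u$. The choice of $X$ encodes the boundary conditions. Typical operators are $(u,\nabla u)$, $(u,\curl u)$, $\nabla^2u$, and $(\nabla v,\pi)$ for a velocity $v$ and a pressure $\pi$.

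Let $Y\subset L^2(\Dsf)^{\widetilde N}$ be a realization of a second such operator $\widetilde\cD$. We write $\|\cdot\|$ for $L^2$ norms and $\Pi_X$ for the orthogonal projection onto $X$.

For $\bullet\in\{\inn,\out\}$ let $A^\bullet:\Dsf\times\R^N\to\R^{\widetilde N}$ and $j^\bullet:\Dsf\times\R^N\to\R$. Put $A^\Omega=\chi_\Omega A^\inn+\chi_{\Dsf\setminus\Omega}A^\out$ and define $j^\Omega$ likewise. We consider
\begin{equation}\label{eq:state}
\cJ(\Omega)=\int_\Dsf j^\Omega(x,e)\,dx,\quad\text{where}\quad e\in X,\quad\int_\Dsf A^\Omega(x,e)\cdot\eta\,dx=0\ \ \text{for all }\eta\in Y.
\end{equation}
Volume and boundary loads are included in $A^\bullet$ by the Riesz theorem. We often omit the argument $x$.

\begin{assumption}\label{as:data}
The functions $A^\bullet(x,y)$ and $j^\bullet(x,y)$ are measurable in $x$ and $C^1$ in $y$, with $A^\bullet(\cdot,0),\partial_yj^\bullet(\cdot,0)\in L^2$ and $j^\bullet(\cdot,0)\in L^1$. The derivative $\partial_yA^\bullet$ is bounded, and $\partial_yA^\bullet$, $\partial_yj^\bullet$ are Lipschitz in $y$, uniformly in $x$.
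\end{assumption}

\subsection{Domain perturbation}
Let $\Omega\subset\Dsf$ be open and $z\in\Dsf\setminus\overline\Omega$. For $z\in\Omega$ one exchanges the two materials. Let $\omega\subset\R^d$ be bounded and measurable with $|\omega|>0$. We set
\[
T_\eps(x)=z+\eps x,\qquad\omega_\eps=T_\eps(\omega),\qquad\Omega_\eps=\Omega\cup\omega_\eps,\qquad\Omega_0=\Omega,
\]
and $A^{(\eps)}=A^{\Omega_\eps}$, $j^{(\eps)}=j^{\Omega_\eps}$. A map is called \emph{$C$-stable} if it is bijective and its inverse is $C$-Lipschitz.

\begin{assumption}\label{as:stable}
There is $C$ such that the map $X\to Y$, $e\mapsto\Pi_YA^{(\eps)}(e)$, is $C$-stable for all small $\eps\ge0$.
\end{assumption}

This holds if $X=Y$ and both laws are uniformly strongly monotone. It also holds if both laws are small Lipschitz perturbations of the law of a well-posed linear problem, which may be indefinite. We denote the state belonging to $\Omega_\eps$ by $e_\eps$.

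We call $z$ a \emph{Lebesgue point of the data} if, for all $y\in\mathbf Q^N$, it is an $L^2$-Lebesgue point of $e_0$, $A^\bullet(\cdot,y)$, $\partial_yA^\bullet(\cdot,y)$, $\partial_yj^\bullet(\cdot,y)$ and an $L^1$-Lebesgue point of $j^\bullet(\cdot,y)$. Almost every point has this property. At such a point, if $f_\eps\to f$ locally in measure, then $A^\bullet(T_\eps x,f_\eps)\to A^\bullet(z,f)$ locally in measure, and likewise for $j^\bullet$ and the derivatives. This follows from Assumption~\ref{as:data} by approximating $f$ with $\mathbf Q^N$-valued functions.

\subsection{Blow-up of the function spaces}
Fields are extended by zero outside $\Dsf$. We put
\[
X_\eps=\{e\circ T_\eps:e\in X\}\subset L^2(\R^d)^N
\]
and define $Y_\eps$ likewise. \emph{Convergence of subspaces} will mean strong convergence of the orthogonal projections.

Consider a column $P=\sum_\alpha c_\alpha(x)\partial^\alpha$ of differential operators whose coefficients are smooth near $z$. It is \emph{flat} if all $c_\alpha$ vanish to infinite order at $z$. It has the \emph{leading form} $P^\circ$ of degree $s$ if the $c_\alpha$ with $|\alpha|>s$ vanish to infinite order at $z$ and
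\[
P^\circ(\xi)=\sum_{|\alpha|=s}c_\alpha(z)\xi^\alpha\not\equiv0.
\]
We call $z$ \emph{regular} for $\cD$ if there are $r\in\{0,\dots,N\}$ and columns $P_1,\dots,P_r$, $Q_1,\dots,Q_{N-r}$ with leading forms such that, for some columns $R_i$,
\begin{equation}\label{eq:regular}
P_i=\cD R_i,\qquad\cD^*Q_l\text{ is flat},\qquad\det(P_1^\circ,\dots,P_r^\circ,Q_1^\circ,\dots,Q_{N-r}^\circ)\not\equiv0.
\end{equation}

\begin{lemma}\label{lem:regular}
Almost every point of $\Dsf$ is regular. If $\cD$ has constant coefficients, then every point is regular, and $R_i,Q_l$ can be chosen with constant coefficients.
\end{lemma}

\begin{proof}
\emph{Step 1: a differential field.} Let $\mathcal C$ be the unital $\mathbf Q$-algebra generated by the entries of the $B_\alpha$ and all their derivatives. It is countable. For $f\in\mathcal C$ the set $\{f=0,\ \nabla f\ne0\}$ is a hypersurface, hence a null set. Let $z$ lie outside all these sets, which are empty for constant coefficients.

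The germs $f/g$ with $f,g\in\mathcal C$ and $g(z)\neq0$ form a ring $\mathcal C_z$ which is closed under differentiation. If one of them vanishes at $z$, then so does its gradient, and by induction so do all its derivatives. Hence the subfield $\mathbf F=\{f(z):f\in\mathcal C_z\}$ of $\R$ carries well-defined commuting derivations $f(z)\mapsto\partial_if(z)$.

Let $\cO$ be the ring of differential operators over $\mathbf F$. Evaluation of the coefficients at $z$ maps the operators over $\mathcal C_z$ onto $\cO$. This map respects products and adjoints, and its kernel consists of flat operators. If the image of a column is nonzero, its principal symbol is the leading form of the column. It therefore suffices to find the columns in $\cO^N$, with $\cD^*Q_l=0$.

\emph{Step 2: ranks.} The ring $\cO$ is a Noetherian domain. It thus has a skew field of fractions $\mathbf K$, in which any finitely many elements have a common right denominator \cite[Ch.~1, 2]{MR}. The anti-automorphism $*$ extends to $\mathbf K$. The rank of a right submodule of $\cO^N$ is the dimension of its right span over $\mathbf K$.

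Let $r$ be the rank of $\cD\cO^m$. The columns of $\cD^*$ are the adjoints of the rows of $\cD$, and left row rank equals right column rank over a skew field. So $\cD^*$ has column rank $r$ as well. Clearing denominators, we see that $\{Q\in\cO^N:\cD^*Q=0\}$ has rank $N-r$.

\emph{Step 3: symbols.} A submodule of rank $s$ contains $s$ columns whose principal symbols are independent over $\mathbf F(\xi)$. Indeed, let the principal symbols of its elements span a space of dimension $s'$, and choose a projection onto $s'$ coordinates which is injective on this space. If it annihilates a column of the submodule, it annihilates its principal symbol, so the column is zero. By clearing denominators, the projection is injective on the span over $\mathbf K$. Hence $s\le s'$.

Applying this to the two modules of Step 2 gives $P_1,\dots,P_r$ and $Q_1,\dots,Q_{N-r}$. Each of the two families of symbols is linearly independent in $\R^N$ for almost every $\xi\in\R^d$. The top order part of $P_i^*Q_l=R_i^*\cD^*Q_l=0$ reads $P_i^\circ\cdot Q_l^\circ=0$. The two families are thus orthogonal, and the determinant in \eqref{eq:regular} is not identically zero.
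\end{proof}

At a regular point we define
\begin{gather*}
V(\xi)=\operatorname{span}\{P_1^\circ(\xi),\dots,P_r^\circ(\xi)\},\\
X_z=\{K\in L^2(\R^d)^N:\widehat K(\xi)\in V(\xi)+iV(\xi)\text{ for a.e. }\xi\}.
\end{gather*}

\begin{proposition}\label{prop:blowup}
Let $z$ be regular. Then $X_\eps\to X_z$ for every realization $X$ of $\cD$. The fields $P_i^\circ(\partial)\varphi$ with $\varphi\in C_c^\infty(\R^d)$ span a dense subspace of $X_z$, and the fields $Q_l^\circ(\partial)\varphi$ span a dense subspace of $X_z^\perp$. Every leading form of a column $\cD R$ takes values in $V(\xi)$ for almost every $\xi$.
\end{proposition}

\begin{proof}
Put $\varphi_\eps=\varphi\circ T_\eps^{-1}$. If $P$ has a leading form of degree $s$, then
\begin{equation}\label{eq:scale}
\eps^s(P\varphi_\eps)\circ T_\eps=\sum_\alpha\eps^{s-|\alpha|}(c_\alpha\circ T_\eps)\,\partial^\alpha\varphi\to P^\circ(\partial)\varphi\quad\text{in }L^2.
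\end{equation}
For $P=\cD R$ the left hand side lies in $X_\eps$. Hence $\Pi_{X_\eps}P^\circ(\partial)\varphi\to P^\circ(\partial)\varphi$.

Fix a ball $G\Subset\Dsf$ around $z$. The pairs $(u,e)\in H^{-t}(G)^m\times X$ with $\cD u=e$ in $G$ form a Hilbert space, and the projections of these spaces to $X$, for $t\in\mathbf N$, cover $X$. By the Baire and open mapping theorems there are $t$ and $c$ such that every $e\in X$ has a potential with $\|u\|_{H^{-t}(G)}\le c\|e\|$. Since $\cD^*Q_l$ is flat,
\[
\Big|\int_\Dsf e\cdot Q_l\varphi_\eps\,dx\Big|\le c\|e\|\,\|\cD^*Q_l\varphi_\eps\|_{H^t}\le c_n\eps^n\|e\|\quad\text{for every }n.
\]
With \eqref{eq:scale} this gives $\Pi_{X_\eps}Q_l^\circ(\partial)\varphi\to0$.

Let $X'$ and $X''$ be the closed spans of the fields $P_i^\circ(\partial)\varphi$ and $Q_l^\circ(\partial)\varphi$, respectively. Then $\Pi_{X_\eps}\to I$ on $X'$ and $\Pi_{X_\eps}\to0$ on $X''$. So $X'\perp X''$, that is, $P_i^\circ\cdot Q_l^\circ=0$. A field orthogonal to both spaces has vanishing Fourier transform by \eqref{eq:regular}. Therefore $X'=(X'')^\perp=X_z$ and $X_\eps\to X_z$. The last claim now follows from the first paragraph.
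\end{proof}

In particular, $V$ does not depend on the choice of the columns, up to a null set of $\xi$. We write $Y_z$ for the corresponding limit of $Y_\eps$.

\subsection{Variation of the state variable}
Call $b(x,y)$ \emph{admissible} if it is measurable in $x$ and $C^1$ in $y$, if $b(x,0)=0$, and if $\partial_yb$ is bounded and uniformly Lipschitz in $y$. By dominated convergence, $v\mapsto b(v)$ is then G\^ateaux differentiable on $L^2$.

\begin{lemma}\label{lem:infsup}
Let $E,F$ be closed subspaces of $L^2$ spaces, let $b$ be admissible and let $\Pi_Fb:E\to F$ be $C$-stable. Then, for all $v,w\in E$ and $\eta\in F$,
\begin{equation}\label{eq:infsup}
\|w\|\le C\|\Pi_F\partial_yb(v)w\|,\qquad\|\eta\|\le C\|\Pi_E\partial_yb(v)^\top\eta\|.
\end{equation}
\end{lemma}

\begin{proof}
The first bound is a limit of difference quotients. For the second, let $v_t\in E$ solve $\Pi_Fb(v_t)=\Pi_Fb(v)+t\eta$, so that $\|v_t-v\|\le Ct\|\eta\|$ for $t>0$. With $L_t=\int_0^1\partial_yb(v+s(v_t-v))\,ds$ we get
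\[
t\|\eta\|^2=\int L_t(v_t-v)\cdot\eta\,dx\le Ct\|\eta\|\,\|\Pi_EL_t^\top\eta\|.
\]
As $t\to0$, the $L_t$ are bounded and converge in measure to $\partial_yb(v)$. Hence $L_t^\top\eta\to\partial_yb(v)^\top\eta$ in $L^2$.
\end{proof}

\begin{proposition}\label{prop:limit}
Let $E_\eps\to E$ and $F_\eps\to F$ be closed subspaces of $L^2$ spaces on $\R^d$. Let $b_\eps$ and $b$ be admissible with common constants, and let $\partial_yb_\eps(\cdot,y)\to\partial_yb(\cdot,y)$ locally in measure for each $y$. If all maps $\Pi_{F_\eps}b_\eps:E_\eps\to F_\eps$ are $C$-stable, then so is $\Pi_Fb:E\to F$. If moreover $g_\eps\to g$ in $L^2$, then the solutions $v_\eps\in E_\eps$ of $\Pi_{F_\eps}(b_\eps(v_\eps)-g_\eps)=0$ converge in $L^2$ to the solution $v\in E$ of $\Pi_F(b(v)-g)=0$.
\end{proposition}

\begin{proof}
Bounded multipliers which converge locally in measure converge strongly on $L^2$. Moreover $b_\eps(w)=\int_0^1\partial_yb_\eps(sw)w\,ds$. Thus $w_\eps\to w$ and $\eta_\eps\to\eta$ in $L^2$ imply
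\[
b_\eps(w_\eps)\to b(w),\qquad\partial_yb_\eps(w_\eps)^\top\eta_\eps\to\partial_yb(w)^\top\eta\quad\text{in }L^2.
\]
We apply this to the projections onto $E_\eps$ and $F_\eps$ of elements of $E$ and $F$. It follows that $\|v-w\|\le C\|\Pi_F(b(v)-b(w))\|$ on $E$, and that the second bound in \eqref{eq:infsup} holds for $b$, $E$, $F$.

To prove surjectivity, let $f\in F$ and $\phi(w)=\|\Pi_Fb(w)-f\|$. Ekeland's variational principle gives $v\in E$ with $\phi(w)\ge\phi(v)-\|w-v\|/(2C)$ for all $w\in E$. Suppose that $\eta=\Pi_Fb(v)-f\ne0$. Then $\phi$ has at $v$ the G\^ateaux gradient $\Pi_E\partial_yb(v)^\top\eta/\|\eta\|$, whose norm is at least $1/C$. This is a contradiction.

Finally, for $v_\eps$ and $v$ as in the statement,
\[
\|v_\eps-\Pi_{E_\eps}v\|\le C\|\Pi_{F_\eps}(g_\eps-b_\eps(\Pi_{E_\eps}v))\|\to C\|\Pi_F(g-b(v))\|=0.\qedhere
\]
\end{proof}

Now let $z$ be regular for $\cD$ and $\widetilde\cD$ and a Lebesgue point of the data. Put
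\[
U=e_0(z),\qquad K_\eps=(e_\eps-e_0)\circ T_\eps\in X_\eps.
\]
Note that $K_\eps$ is the variation of the whole field $\cD u$. Subtracting the two state equations gives $\Pi_{Y_\eps}(b_\eps(K_\eps)-g_\eps)=0$, where
\[
b_\eps(\cdot,y)=\big[A^{(\eps)}(e_0+y)-A^{(\eps)}(e_0)\big]\circ T_\eps,\qquad g_\eps=-\chi_\omega\big[(A^\inn-A^\out)(e_0)\big]\circ T_\eps,
\]
both extended by zero. In limit expressions all data are evaluated at $x=z$, and $A^\omega=\chi_\omega A^\inn+\chi_{\R^d\setminus\omega}A^\out$. By Assumption~\ref{as:stable} and Proposition~\ref{prop:blowup}, the hypotheses of Proposition~\ref{prop:limit} hold with $b(\cdot,y)=A^\omega(U+y)-A^\omega(U)$ and $g=-\chi_\omega(A^\inn-A^\out)(U)$. Hence $K_\eps\to K$ in $L^2(\R^d)^N$, where $K\in X_z$ is the unique solution of
\begin{equation}\label{eq:K}
\int_{\R^d}\big[A^\omega(U+K)-A^\out(U)\big]\cdot\eta\,dx=0\quad\text{for all }\eta\in Y_z.
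\end{equation}

\subsection{Computation of the topological derivative}\label{sec:comp}
By Lemma~\ref{lem:infsup}, the operator $\Pi_Y\partial_yA^{(0)}(e_0):X\to Y$ is an isomorphism. So there is a unique adjoint state $p_0\in Y$ such that the Lagrangian densities
\[
h^\bullet(x,y)=j^\bullet(x,y)+A^\bullet(x,y)\cdot p_0(x)
\]
satisfy $\partial_yh^{(0)}(e_0)\in X^\perp$. Here $h^{(\eps)}$ and $h^\omega$ are formed like $A^{(\eps)}$ and $A^\omega$.

\begin{assumption}\label{as:adj}
Either $p_0\in L^\infty$, or $A^\Omega$ is affine in $y$.
\end{assumption}

Let $z$ also be an $L^2$-Lebesgue point of $p_0$. Testing \eqref{eq:state} with $p_0$ gives $\cJ(\Omega_\eps)=\int_\Dsf h^{(\eps)}(e_\eps)\,dx$. Since $e_\eps-e_0\in X$, we obtain
\begin{equation}\label{eq:identity}
\cJ(\Omega_\eps)-\cJ(\Omega)=\int_{\omega_\eps}(h^\inn-h^\out)(e_\eps)\,dx+\int_\Dsf\mathfrak r(e_\eps-e_0)\,dx,
\end{equation}
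where
\[
\mathfrak r(w)=h^{(0)}(e_0+w)-h^{(0)}(e_0)-\partial_yh^{(0)}(e_0)\cdot w.
\]
After the change of variables $T_\eps$, both integrands converge locally in measure. Before rescaling, the first is bounded by a multiple of
\[
|e_\eps|^2+|p_0|^2+\sum_\bullet\big(|j^\bullet(\cdot,0)|+|\partial_yj^\bullet(\cdot,0)|^2+|A^\bullet(\cdot,0)|^2\big),
\]
and the rescaling of this bound converges in $L^1(\omega)$. By Assumption~\ref{as:adj}, the second rescaled integrand is bounded by a multiple of $|K_\eps|^2$, which converges in $L^1(\R^d)$. We may therefore divide \eqref{eq:identity} by $|\omega_\eps|=\eps^d|\omega|$ and pass to the limit.

\subsection{Summary}
We have proved the following result.

\begin{theorem}\label{thm:incl}
Let Assumptions~\ref{as:data}--\ref{as:adj} hold. Let $z\in\Dsf\setminus\overline\Omega$ be regular for $\cD$ and $\widetilde\cD$ and a Lebesgue point of the data and of $p_0$. These conditions on $z$ do not depend on $\omega$ and hold almost everywhere. Then \eqref{eq:K} has a unique solution $K\in X_z$, we have $(e_\eps-e_0)\circ T_\eps\to K$ in $L^2(\R^d)^N$, and
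\begin{equation}\label{eq:TD}
d\cJ(\Omega,\omega)(z)=\frac1{|\omega|}\int_{\R^d}\big[h^\omega(U+K)-h^\out(U)-\partial_yh^\out(U)\cdot K\big]\,dx.
\end{equation}
\end{theorem}

\section{Topological derivatives for holes}\label{sec:hole}

\subsection{Class of problems}
In this section $\cD$ has constant coefficients, $Y=X$, and $\omega$ is bounded, open and convex with $0\in\omega$. We write $A,j,h$ for $A^{(0)},j^{(0)},h^{(0)}$ and put $\chi_\eps=\chi_{\Dsf\setminus\omega_\eps}$. The perforated state $e_\eps$ belongs to the $L^2$-closure $W_\eps$ of $\chi_\eps X$ and solves
\begin{equation}\label{eq:perf}
\int_{\Dsf\setminus\omega_\eps}A(e_\eps)\cdot\eta\,dx=0\quad\text{for all }\eta\in X.
\end{equation}
Thus the hole carries the natural boundary conditions. The cost is $\cJ_\eps=\int_{\Dsf\setminus\omega_\eps}j(e_\eps)\,dx$. We set $W_0=X$ and $\cJ_0=\cJ(\Omega)$.

\begin{assumption}\label{as:hole}
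There is $C$ such that $\Pi_{W_\eps}A:W_\eps\to W_\eps$ is $C$-stable for all small $\eps\ge0$. The stress $\sigma=A(e_0)$ and the adjoint stress $\widetilde\sigma=\partial_yh(e_0)$ are $C^\infty$ near $z$.
\end{assumption}

The first part is automatic for uniformly strongly monotone $A$. Both stresses belong to $X^\perp$.

We identify operators with polynomials by $\xi=\partial$, so that $P^*(\xi)=P(-\xi)^\top$, and put $\cM=\cD\,\R[\xi]^m$. The decisive condition is the following.
\begin{itemize}
\item[(T)] Every nonzero homogeneous polynomial column with values in $V(\xi)$ for almost every $\xi$ is the leading form of an element of $\cM$.
\end{itemize}
Equivalently, the quotient of $\R[\xi]^N$ by the module generated by the leading forms of $\cM$ is torsion-free.

\subsection{Deformation of polynomial solutions}
We use three consequences of the fundamental principle of Ehrenpreis, Malgrange and Palamodov; see \cite[Sect.~7.6, 7.7]{Ho} and \cite{Ob}. Let $Q$ be a matrix of polynomials and let $G\subset\R^d$ be open and convex.
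\begin{itemize}
\item[(F1)] For $f\in C^\infty(G)$, the system $Q\varphi=f$ has a solution in $C^\infty(G)$ if and only if $\rho f=0$ for all polynomial rows $\rho$ with $\rho Q=0$.
\item[(F2)] A polynomial row which annihilates all smooth solutions of $Q\kappa=0$ on $\R^d$ has the form $\rho Q$ with a polynomial row $\rho$.
\item[(F3)] The exponential polynomial solutions of $Q\kappa=0$ span a dense subspace of the solutions in $C^\infty(G)$.
\end{itemize}

We may assume $z=0$. From now on let $Q=(Q_1,\dots,Q_{N-r})$ consist of the columns from Lemma~\ref{lem:regular}. Then $\cD^*Q=0$. Let $Q^\circ$ be the matrix of their leading forms and let $k_l=\deg Q_l$. We give the \emph{weight} $|\alpha|-k_l$ to a monomial $\xi^\alpha$ in the $l$-th entry of a row, and to a monomial $x^\alpha$ in the $l$-th entry of a function $\varphi$. Put
\[
Q_l^\eps(\xi)=\eps^{k_l}Q_l(\xi/\eps),\qquad\varphi^\eps_l(x)=\eps^{-k_l}\varphi_l(\eps x).
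\]
Then $Q^\eps\to Q^\circ$ and $Q^\eps\varphi^\eps=(Q\varphi)\circ T_\eps$. If the Taylor expansion of $\varphi$ at $0$ has no terms of weight below $s$, then $\eps^{-s}\varphi^\eps$ converges in $C^\infty_{\mathrm{loc}}$ to its part of weight $s$. Finally, $Q^\eps\psi\in X_\eps^\perp$ for all smooth $\psi$ supported in a fixed ball and all small $\eps$.

\begin{lemma}\label{lem:deform}
Assume \textup{(T)}.
\begin{itemize}
\item[(i)] If $P$ is a polynomial column with $P^*Q=0$, then $P\in\cM$.
\item[(ii)] Let $\pi$ be a polynomial of pure weight $s\in\mathbf Z$ with $Q^\circ\pi=0$, which is automatic for $s<0$. Then there is a smooth solution of $Q\kappa=0$ on $\R^d$ whose Taylor polynomial of weight at most $s$ equals $\pi$.
\end{itemize}
\end{lemma}

\begin{proof}
The row $P^*Q$ depends only on the coset $P+\cM$. Let $P\notin\cM$ have least degree in its coset. Then $(P^\circ)^*Q^\circ\ne0$, for otherwise $P^\circ$ would take values in $V$, and (T) would allow us to lower the degree. This proves (i). It also shows that the part of highest weight of any nonzero row $P^*Q$ has the form $\widetilde P^*Q^\circ$ for some column $\widetilde P$.

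For (ii), the pairing $(\rho,\varphi)\mapsto(\rho\varphi)(0)$ is a duality between the finite-dimensional spaces of rows and of polynomials of weight at most $s$. It couples equal weights only. It suffices to show that every such row $\rho$ which pairs to zero with all solutions $\kappa$ pairs to zero with $\pi$. By translation invariance $\rho\kappa\equiv0$ for all solutions, so $\rho=P^*Q$ by (F2). The part of weight $s$ of $\rho$ is therefore zero or of the form $\widetilde P^*Q^\circ$. In both cases it annihilates $\pi$.
\end{proof}

\subsection{Blow-up of the perforated spaces}
Let $Z_\eps$ and $Z$ be the closures of $(1-\chi_\omega)X_\eps$ and $(1-\chi_\omega)X_z$. Thus $Z_\eps$ is the rescaling of $W_\eps$.

\begin{lemma}\label{lem:hole}
Assume \textup{(T)}.
\begin{itemize}
\item[(i)] If $\sigma\in X^\perp$ is smooth near $z$, then there are $\tau_\eps\in X_\eps^\perp$ which equal $\sigma\circ T_\eps$ on $\omega$ and converge in $L^2$ to some $\tau\in X_z^\perp$. In particular, $\tau=\sigma(z)$ on $\omega$.
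\item[(ii)] $Z_\eps\to Z$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) We have $\cD^*\sigma=0$, so $P^*\sigma=0$ for all $P\in\cM$. By Lemma~\ref{lem:deform}(i) and (F1), $\sigma=Q\varphi$ in a ball around $0$ with smooth $\varphi$. Subtracting finitely many solutions from Lemma~\ref{lem:deform}(ii), in increasing order of weight, we remove all Taylor terms of negative weight from $\varphi$. Then $\varphi^\eps$ converges in $C^\infty_{\mathrm{loc}}$. Take $\tau_\eps=Q^\eps(\zeta\varphi^\eps)$, where $\zeta\in C_c^\infty(\R^d)$ equals $1$ on $\omega$.

(ii) By Proposition~\ref{prop:blowup}, $\operatorname{dist}(K,Z_\eps)\to0$ for all $K\in Z$. Moreover,
\[
Z_\eps^\perp=L^2(\omega)^N\oplus\{\tau\in X_\eps^\perp:\tau=0\text{ on }\omega\},
\]
and likewise for $Z$. It remains to show that $\operatorname{dist}(\tau,Z_\eps^\perp)\to0$ for a dense set of those $\tau\in X_z^\perp$ which vanish on $\omega$.

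The space $X_z^\perp$ is invariant under dilations and mollification. We may thus assume that $\tau$ is a mollified element of $X_z^\perp$ and vanishes on $G=\lambda\omega\Supset\omega$ for some $\lambda>1$. Mollifying the approximations from Proposition~\ref{prop:blowup}, we find $\varphi_n\in C_c^\infty$ with $Q^\circ\varphi_n\to\tau$ in every $H^t(\R^d)$. In particular, $Q^\circ\varphi_n\to0$ in $C^\infty(G)$.

By (F1), the operator $Q^\circ$ has closed range in $C^\infty(G)$. The open mapping theorem gives $\psi_n\to0$ in $C^\infty(G)$ such that $\pi_n=\varphi_n-\psi_n$ solves $Q^\circ\pi_n=0$ in $G$. The parts of pure weight of an entire solution of this system are again solutions, so polynomial solutions are dense by (F3). Changing $\psi_n$ by a null sequence, we may assume that $\pi_n$ is a polynomial. Let $\zeta\in C_c^\infty(G)$ equal $1$ on $\omega$ and put $\widetilde\varphi_n=\varphi_n-\zeta\psi_n$. Then $\widetilde\varphi_n=\pi_n$ on $\omega$ and $Q^\circ\widetilde\varphi_n\to\tau$ in $L^2$.

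Fix $n$. Let $\kappa_s$ be the solution which Lemma~\ref{lem:deform}(ii) assigns to the part of weight $s$ of $\pi_n$. Then $\vartheta_\eps=\sum_s\eps^{-s}\kappa_s^\eps$ satisfies $Q^\eps\vartheta_\eps=0$ and converges to $\pi_n$ in $C^\infty_{\mathrm{loc}}$. The field
\[
Q^\eps\big(\widetilde\varphi_n+\zeta(\vartheta_\eps-\pi_n)\big)\in X_\eps^\perp
\]
vanishes on $\omega$ and converges to $Q^\circ\widetilde\varphi_n$ as $\eps\to0$. Letting $n\to\infty$ finishes the proof.
\end{proof}

\subsection{Computation of the topological derivative}
Let $\tau_\eps\to\tau$ and $\widetilde\tau_\eps\to\widetilde\tau$ be given by Lemma~\ref{lem:hole}(i) for $\sigma$ and $\widetilde\sigma$. Put $w_\eps=e_\eps-\chi_\eps e_0$ and $K_\eps=w_\eps\circ T_\eps\in Z_\eps$. Since $\sigma\circ T_\eps-\tau_\eps\in Z_\eps^\perp$, equation \eqref{eq:perf} becomes
\[
\Pi_{Z_\eps}(b_\eps(K_\eps)+\tau_\eps)=0,\qquad b_\eps(\cdot,y)=[A(e_0+y)-A(e_0)]\circ T_\eps.
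\]
By Lemma~\ref{lem:hole}(ii) and Proposition~\ref{prop:limit}, $K_\eps$ converges in $L^2$ to the unique $K\in Z$ with $\Pi_Z(A(U+K)-A(U)+\tau)=0$. As $\tau\in X_z^\perp$ equals $A(U)$ on $\omega$, this equation reads
\begin{equation}\label{eq:Khole}
\int_{\R^d\setminus\omega}[A(U+K)-A(U)]\cdot\eta\,dx=\int_\omega A(U)\cdot\eta\,dx\quad\text{for all }\eta\in X_z.
\end{equation}
Testing the two state equations with $p_0$ and using $\widetilde\sigma\circ T_\eps-\widetilde\tau_\eps\in Z_\eps^\perp$, we find
\[
\cJ_\eps-\cJ_0=-\int_{\omega_\eps}h(e_0)\,dx+\int_\Dsf\mathfrak r(w_\eps)\,dx+\eps^d\int_{\R^d}\widetilde\tau_\eps\cdot K_\eps\,dx.
\]
After division by $|\omega_\eps|$, we pass to the limit as in Section~\ref{sec:comp}.

\subsection{The condition on the minors}\label{sec:minors}
Let $\cB$ be the homogeneous part of highest order of $\cD$, and suppose that $\cB(\xi)$ is injective for some $\xi\in\R^d$. The leading form of $\cD R$ is then $\cB R^\circ$, and $V(\xi)=\im\cB(\xi)$ almost everywhere.

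A polynomial column with values in $V$ equals $\cB R$ for a rational column $R$. By Cramer's rule, the product of $R$ with any $m\times m$ minor of $\cB$ is a polynomial. If these minors are coprime, then $R$ is a polynomial, and (T) holds.

Conversely, let an irreducible $f$ divide all these minors. It is necessarily homogeneous. Over the fraction field of $\R[\xi]/(f)$, the matrix $\cB$ has a nontrivial kernel. So there are polynomial columns $R$ and $P$ with
\begin{equation}\label{eq:torsion}
\cB R=fP,\qquad R\not\equiv0\pmod f,
\end{equation}
and we may take them homogeneous. Then $P$ takes values in $V$. By injectivity $P\notin\cB\,\R[\xi]^m$, so (T) fails.

Suppose in addition that $\Dsf$ is connected and that $\cD=\cB$ is elliptic, that is, $\cB(\xi)$ is injective for all real $\xi\ne0$. Then $f$ has no real zero except $0$, so all solutions of $f^*v=0$ are real analytic. By \eqref{eq:torsion}, $P^*\tau$ is analytic whenever $\cB^*\tau=0$. By (F2) there is a smooth $\sigma$ on $\R^d$ with $\cB^*\sigma=0$ and $P^*\sigma\not\equiv0$. By analyticity we can fix $\varphi\in C_c^\infty(\Dsf)$ with $\int\sigma\cdot P\varphi\,dx\ne0$. With $k$ the order of $\cB$, consider
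\[
X=\cB H_0^k(\Dsf)^m,\qquad A(x,y)=y+\sigma(x),\qquad j(x,y)=|y+\sigma(x)|^2.
\]
The space $X$ is closed by ellipticity and the Poincar\'e inequality. We have $e_0=p_0=0$, and Assumptions~\ref{as:data}, \ref{as:adj} and \ref{as:hole} hold.

By \eqref{eq:perf}, the field $\sigma_\eps=e_\eps+\chi_\eps\sigma$ is orthogonal to $X$ and to $e_\eps$. It vanishes on $\omega_\eps$, so $\sigma_\eps\perp\sigma-\sigma_\eps$. The analytic function $P^*\sigma_\eps$ vanishes on $\omega_\eps$, hence in all of $\Dsf$. Consequently
\[
\cJ_0-\cJ_\eps=\|\sigma\|^2-\|\sigma_\eps\|^2=\|\sigma-\sigma_\eps\|^2\ge\frac{\big(\int\sigma\cdot P\varphi\,dx\big)^2}{\|P\varphi\|^2}>0.
\]

\subsection{Summary}
We collect the results of this section.

\begin{theorem}\label{thm:hole}
Let $\cD$ have constant coefficients, let $Y=X$, and let $\omega\ni0$ be bounded, open and convex.
\begin{itemize}
\item[(a)] Let \textup{(T)} and Assumptions~\ref{as:data}, \ref{as:adj}, \ref{as:hole} hold, and let $z\in\Dsf\setminus\overline\Omega$ be a Lebesgue point of the data and of $p_0$. Then \eqref{eq:Khole} has a unique solution $K\in Z$. There is $\widetilde\tau\in X_z^\perp$ which equals $\partial_yh(U)$ on $\omega$, and for every such field
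\[
\lim_{\eps\searrow0}\frac{\cJ_\eps-\cJ_0}{|\omega_\eps|}=-h(U)+\frac1{|\omega|}\int_{\R^d\setminus\omega}\big[h(U+K)-h(U)+(\widetilde\tau-\partial_yh(U))\cdot K\big]\,dx.
\]
\item[(b)] If the principal symbol of $\cD$ is injective for some $\xi\in\R^d$, then \textup{(T)} holds if and only if its maximal minors are coprime.
\item[(c)] Let $\cD$ be homogeneous and elliptic with maximal minors which are not coprime, and let $\Dsf$ be connected. Then there are a linear coercive problem with smooth data, satisfying Assumptions~\ref{as:data}, \ref{as:adj}, \ref{as:hole}, and a constant $c>0$ such that $\cJ_0-\cJ_\eps\ge c$ for every hole $\omega_\eps\subset\Dsf$.
\end{itemize}
\end{theorem}

The choice of $\widetilde\tau$ is immaterial because two such fields differ by an element of $Z^\perp$.

\begin{remark}
For $d\ge2$ the minors are coprime for the gradient, the symmetric gradient and the Hessian. They are also coprime for $(\partial_1^2u+\partial_2^2u,\partial_3^2u)$ on $\R^3$, whose kernel is infinite-dimensional, so that no Korn inequality holds on bounded domains without boundary conditions. They have the common factor $|\xi|^2$ for the Laplacian and for $(\operatorname{div},\curl)$ on $\R^3$.
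\end{remark}

\section{Examples}

\subsection{Example 1: First order operators}
Let $\cB$ be homogeneous of first order with constant coefficients, and let $\cD u=\widetilde\cD u=(u,\cB u)$. We split $y=(y_1,y_2)$ accordingly. The sum of the three terms in \cite[Thm.~1]{GS}, with $\cB$ in place of the Jacobian, is exactly \eqref{eq:TD}. There, however, \eqref{eq:K} is posed and tested in $\{0\}\times\overline{\cB C_c^\infty(\R^d)^m}$.

\begin{proposition}
This rule gives the topological derivative for all problems covered by Theorem~\ref{thm:incl} if and only if $\cB(\xi)$ is injective for some $\xi\in\R^d$.
\end{proposition}

\begin{proof}
For homogeneous $R\ne0$, the leading form of $\cD R$ is $(R,0)$ if $\cB R=0$, and $(0,\cB R)$ otherwise. These forms span a space of dimension $m=r$. Hence
\[
V(\xi)=\ker\cB(\xi)\times\im\cB(\xi)\quad\text{for a.e. }\xi.
\]
If $\cB(\xi)$ is injective somewhere, it is so almost everywhere, and the two corrector spaces agree.

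Otherwise, choose a polynomial $R\ne0$ with $\cB R=0$ and a constant vector $F$ with $F\cdot R\not\equiv0$. Let $\Omega=\emptyset$, $X=Y=\{(u,\cB u):u,\cB u\in L^2\}$, and
\[
A^\out(y)=(y_1-F,y_2),\qquad A^\inn(y)=(2y_1-F,y_2),\qquad j^\bullet(y)=F\cdot y_1.
\]
Then $e_0=-p_0=(F,0)$, and the rule of \cite{GS} gives $-|F|^2$. Write the true corrector as $K=(K_1,K_2)$. Testing \eqref{eq:K} with $(K_1,0)$, we obtain from \eqref{eq:TD}
\[
d\cJ=-|F|^2-\frac1{|\omega|}\int_\omega F\cdot K_1\,dx=-|F|^2+\frac1{|\omega|}\int_{\R^d}(1+\chi_\omega)|K_1|^2\,dx.
\]
If $K_1$ were zero, \eqref{eq:K} would imply $\widehat{\chi_\omega}\,F\cdot R=0$ almost everywhere, which is impossible.
\end{proof}

For the curl we have $V(\xi)=\R\xi\times\xi^\perp$. The component $K_1$ corresponds to the second polarization tensor known for the linear Maxwell system \cite{AVV}. It plays no role in \cite{GS21}, where there is no zeroth order term. Condition (T) holds for $(u,\curl u)$, so Theorem~\ref{thm:hole} applies as well. Indeed, a homogeneous column with values in $V$ has the form $(\xi f,\xi\times g)$, which is the leading form of $\cD(\xi f+g)$.

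\subsection{Example 2: Variable coefficients}
The linearized membrane strain of a shell with second fundamental form $b$ is $\cD(v,w)=\sym\nabla v-wb$, up to zeroth order terms in $v$. Its columns have the leading forms $\sym(a\otimes\xi)$, with $a$ a coordinate vector of $\R^2$, and $b(z)$. If $b(z)\neq0$, they span all symmetric matrices for almost every $\xi$. Then $z$ is regular and $X_z=L^2$, whether the point is elliptic, parabolic or hyperbolic. For $Y=X$ and strongly monotone laws, we get $K=\chi_\omega(U'-U)$ with $A^\inn(U')=A^\out(U)$. Formula \eqref{eq:TD} becomes
\[
d\cJ=h^\inn(U')-h^\out(U)-\partial_yh^\out(U)\cdot(U'-U),
\]
independently of the shape $\omega$.

In general the coefficients must not be frozen. Let $\beta$ be a smooth vector field in three dimensions and let $\cD u=(u,\nabla(\curl u+\beta\times u))$. For $u=\nabla\varphi+\beta\varphi$ we have $\curl u+\beta\times u=\varphi\curl\beta$. Since $r=3$, for almost every $z$ the space $V(\xi)$ is spanned by
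\[
(\xi,\curl\beta(z)\otimes\xi)\qquad\text{and}\qquad(0,(\xi\times a)\otimes\xi),\quad a\in\R^3.
\]
So the corrector space depends on derivatives of $\beta$.

\subsection{Example 3: Nonlinear elasticity along a load path}
Let $A^\bullet(x,y)=S^\bullet(y)-\lambda F^\bullet(x)$ with $F^\bullet\in L^2$, where $S^\bullet$ and $j^\bullet$ are $C^2$ functions of $y$ and $S^\bullet(0)=0$. We impose no growth condition, so the St.\,Venant--Kirchhoff law is included. The following hypothesis expresses that load stepping works uniformly in $\eps$. We do not verify it for the cantilever computed in \cite{GS}.

\begin{proposition}
Suppose that for all small $\eps\ge0$ there are states $e_\eps^\lambda\in X\cap L^\infty$, $0\le\lambda\le1$, with $e_\eps^0=0$, such that the maps $\lambda\mapsto e_\eps^\lambda\in L^\infty$ are equicontinuous. Suppose that the operators $\Pi_Y\partial_yS^{(\eps)}(e_\eps^\lambda):X\to Y$ have uniformly bounded inverses. Put $e_\eps=e_\eps^1$ and assume $p_0\in L^\infty$. Let $z$ be as in Theorem~\ref{thm:incl} and a Lebesgue point of $e_0^\lambda$ for all rational $\lambda$. Then $K_\eps$ converges in $L^2$ to a solution of \eqref{eq:K}, and \eqref{eq:TD} holds.
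\end{proposition}

\begin{proof}
The states are uniformly bounded. Changing $S^\bullet$ and $j^\bullet$ outside a ball, we may suppose that Assumption~\ref{as:data} holds. Let $\theta(y)=\delta\theta_1(y/\delta)$, where $\theta_1\in C_c^\infty(\R^N)^N$ is the identity on the unit ball. Let $\lambda<\mu$ be rational and so close that $\Delta_\eps=e_\eps^\mu-e_\eps^\lambda$ satisfies $|\Delta_\eps|\le\delta$ for all $\eps$. Put $L_\eps=\partial_yS^{(\eps)}(e_\eps^\lambda)$ and
\[
G_\eps(y)=S^{(\eps)}(e_\eps^\lambda+\theta(y))-S^{(\eps)}(e_\eps^\lambda)+L_\eps(y-\theta(y)).
\]
Then $|\partial_yG_\eps-L_\eps|\le c\delta$. For a fixed small $\delta$, the contraction principle shows that the maps $\Pi_YG_\eps:X\to Y$ are stable with a common constant. The difference $v_\eps=\Delta_\eps-\Delta_0$ solves
\[
\Pi_Y[G_\eps(\Delta_0+v_\eps)-G_\eps(\Delta_0)]=\Pi_Y[G_0(\Delta_0)-G_\eps(\Delta_0)+(\mu-\lambda)\chi_{\omega_\eps}(F^\inn-F^\out)],
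\]
and $|G_0(\Delta_0)-G_\eps(\Delta_0)|\le c(|e_\eps^\lambda-e_0^\lambda|+\chi_{\omega_\eps})$.

Suppose that $K_\eps^\lambda=(e_\eps^\lambda-e_0^\lambda)\circ T_\eps$ converges in $L^2$. After rescaling, the bracket on the right then converges in $L^2$, and $\partial_yG_\eps(\Delta_0+y)$ converges locally in measure. By Proposition~\ref{prop:limit}, $K_\eps^\mu=K_\eps^\lambda+v_\eps\circ T_\eps$ converges. Starting from $K_\eps^0=0$, we reach $\lambda=1$ in finitely many steps. Passing to the limit in the rescaled state equation gives \eqref{eq:K}, and Section~\ref{sec:comp} applies unchanged.
\end{proof}

\subsection{Example 4: Time-dependent problems}
Let $B$ be an m-accretive operator on $L^2(\Dsf)^m$ whose graph $X$ is a realization of $(I,\cB)$, where $\cB$ is any $m\times m$ differential operator with smooth coefficients. On $\R\times\Dsf$ we consider
\[
\partial_t(M^\Omega u)+Bu+A^\Omega(t,u)=f,\qquad\cJ(\Omega)=\iint\varrho(t)|u-u_d|^2\,dx\,dt,
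\]
with $f,u_d\in L^2$, $\varrho\in L^\infty$ and constant symmetric matrices $M^\inn,M^\out$. The laws $A^\bullet(t,y)$ are admissible, with $t$ in place of $x$, and uniformly strongly monotone. After an exponential weighting in time, this is the form which Picard \cite{Pi} gives to the heat, wave and Maxwell equations.

Let $\cT_\eps$ be the m-accretive operator on $L^2(\R\times\Dsf)^m$ which acts as $isM^{\Omega_\eps}+B$ at the temporal frequency $s$. The state solves $\cT_\eps u_\eps+A^{(\eps)}(u_\eps)=f$. With $h^\bullet=\varrho|y-u_d|^2+A^\bullet\cdot p_0$, the adjoint state solves $\cT_0^*p_0+\partial_yh^{(0)}(u_0)=0$. Both exist uniquely, by the contraction argument below. Put $[M]=M^\inn-M^\out$ and $U=u_0(\cdot,z)$.

\begin{proposition}
Let $\partial_tu_0,\partial_tp_0\in L^2$ and $p_0\in L^\infty$. Then, for almost every $z\in\Dsf\setminus\overline\Omega$,
\[
d\cJ=\frac1{|\omega|}\iint\big[h^\omega(U+K)-h^\out(U)-\partial_yh^\out(U)\cdot K-\chi_\omega[M](U+K)\cdot\partial_tp_0(t,z)\big]\,dx\,dt.
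\]
Here $K$ is the unique element of $L^2(\R^{1+d})^m$ for which the temporal Fourier transform of
\[
\big(K,\ A^\out(U)-A^\omega(U+K)-\partial_t(M^\omega K)-\chi_\omega[M]\partial_tU\big)
\]
lies in $X_z+iX_z$ for almost every frequency.
\end{proposition}

\begin{proof}
Let $z$ be regular and an $L^2$-Lebesgue point of $u_0,p_0,\partial_tu_0,\partial_tp_0,u_d$ as $L^2(\R)$-valued maps. The difference $w=u_\eps-u_0$ solves $\cT_\eps w+b_\eps(w)=g_\eps$, where
\[
b_\eps(w)=A^{(\eps)}(u_0+w)-A^{(\eps)}(u_0),\qquad g_\eps=-\chi_{\omega_\eps}\big([M]\partial_tu_0+(A^\inn-A^\out)(u_0)\big).
\]
Let $\gamma$ and $L$ be the monotonicity and Lipschitz constants of the laws. For large $c$, the map $w\mapsto cw-b_\eps(w)$ has the Lipschitz constant $(c^2-2c\gamma+L^2)^{1/2}<c$, while $\|(\cT_\eps+c)^{-1}\|\le1/c$. So $w$ is the fixed point of the uniform contraction
\[
w\mapsto(\cT_\eps+c)^{-1}(g_\eps+cw-b_\eps(w)).
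\]
For fixed $s$, the maps $(v,v')\mapsto(isM^{\Omega_\eps}+c)v+v'$ from $X+iX$ to $L^2$ are stable with a common constant. We apply Proposition~\ref{prop:limit} to their real and imaginary parts and use dominated convergence in $s$. This shows that the rescaled resolvents $(\cT_\eps+c)^{-1}$ converge strongly. Hence the rescaled contractions converge pointwise, and their fixed points converge in $L^2$. The limiting fixed point equation is equivalent to the stated equation for $K$.

Finally, we test the equation for $w$ with $p_0$ and use $\cT_\eps^*p_0=\cT_0^*p_0-\chi_{\omega_\eps}[M]\partial_tp_0$. This yields \eqref{eq:identity}, integrated in time, with the additional term $-\int_\R\int_{\omega_\eps}[M]u_\eps\cdot\partial_tp_0\,dx\,dt$. We pass to the limit as in Section~\ref{sec:comp}.
\end{proof}

\section{On the automated computation of the corrector space}

Formula \eqref{eq:TD} requires only derivatives of the law and of the cost, together with the spaces $V(\xi)$ of the trial and test operators. These can be found mechanically.

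For constant coefficients, the $P_i(t\xi)$ form a basis of $\im\cD(t\xi)$ for generic $\xi$ and large $t$. After division by $t^{\deg P_i}$ they converge to the $P_i^\circ(\xi)$. Therefore
\[
V(\xi)=\lim_{t\to\infty}\im\cD(t\xi)\quad\text{for a.e. }\xi.
\]
Explicitly, choose a maximal set of columns of $\cD(\xi)$ which are independent over $\R(\xi)$, and form the vector of their maximal minors. Its homogeneous part of highest degree gives the Pl\"ucker coordinates of $V(\xi)$.

For variable coefficients, let $z$ be as in the proof of Lemma~\ref{lem:regular}. For $s=0,1,2,\dots$, the columns $\cD R$ with $R$ of order at most $s$ form a finite-dimensional right vector space over $\mathbf F$. So do the solutions of $\cD^*Q=0$ of order at most $s$. Gaussian elimination, starting from the highest derivatives, gives their leading forms. One stops as soon as the two families together span $\mathbf F(\xi)^N$, which happens for a finite $s$ by Lemma~\ref{lem:regular}. The first family then spans $V$. The procedure needs only differentiation of the coefficients, arithmetic, and an exact test for vanishing at $z$.

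\section*{Conclusion and Outlook}
For uniformly well-posed problems with the regularity of Assumptions~\ref{as:data} and \ref{as:adj}, the topological derivative with respect to inclusions needs no asymptotic analysis specific to the equation. The differential operators enter the corrector problem only through the spaces $V(\xi)$. For holes there is an algebraic obstruction, which we have determined exactly for homogeneous elliptic operators with constant coefficients.

Several questions remain. We have not shown that (T) is necessary outside this class, and we have not treated holes for variable coefficients or nonconvex shapes. Our arguments give no rate for the remainder. Finally, laws of superlinear growth, such as those of \cite{AB}, are covered only under a uniform bound on the fields.

\begin{thebibliography}{99}

\bibitem{AVV} H.~Ammari, M.~S. Vogelius, and D.~Volkov. Asymptotic formulas for perturbations in the electromagnetic fields due to the presence of inhomogeneities of small diameter II. The full Maxwell equations. \emph{J. Math. Pures Appl.}, 80:769--814, 2001.

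\bibitem{AB} S.~Amstutz and A.~Bonnaf\'e. Topological derivatives for a class of quasilinear elliptic equations. \emph{J. Math. Pures Appl.}, 107:367--408, 2017.

\bibitem{ANV} S.~Amstutz, A.~A. Novotny, and N.~Van Goethem. Topological sensitivity analysis for elliptic differential operators of order $2m$. \emph{J. Differential Equations}, 256:1735--1770, 2014.

\bibitem{De} M.~C. Delfour. Control, shape, and topological derivatives via minimax differentiability of Lagrangians. In \emph{Numerical Methods for Optimal Control Problems}, pages 137--164. Springer, 2018.

\bibitem{Ek} I.~Ekeland. An inverse function theorem in Fr\'echet spaces. \emph{Ann. Inst. H. Poincar\'e Anal. Non Lin\'eaire}, 28:91--105, 2011.

\bibitem{EKS} H.~A. Eschenauer, V.~V. Kobelev, and A.~Schumacher. Bubble method for topology and shape optimization of structures. \emph{Structural Optimization}, 8:42--51, 1994.

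\bibitem{GS20} P.~Gangl and K.~Sturm. A simplified derivation technique of topological derivatives for quasi-linear transmission problems. \emph{ESAIM Control Optim. Calc. Var.}, 26:106, 2020.

\bibitem{GS21} P.~Gangl and K.~Sturm. Asymptotic analysis and topological derivative for 3D quasi-linear magnetostatics. \emph{ESAIM Math. Model. Numer. Anal.}, 55:S853--S875, 2021.

\bibitem{GS} P.~Gangl and K.~Sturm. Automated computation of topological derivatives with application to nonlinear elasticity and reaction-diffusion problems. arXiv:2107.09963, 2021.

\bibitem{HNR} M.~H\"ark\"onen, L.~Nicklasson, and B.~Rai\c t\u a. Syzygies, constant rank, and beyond. arXiv:2112.12663, 2021.

\bibitem{Ho} L.~H\"ormander. \emph{An Introduction to Complex Analysis in Several Variables}. North-Holland, third edition, 1990.

\bibitem{MR} J.~C. McConnell and J.~C. Robson. \emph{Noncommutative Noetherian Rings}. American Mathematical Society, 2001.

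\bibitem{Mi} G.~W. Milton. \emph{The Theory of Composites}. Cambridge University Press, 2002.

\bibitem{NS} S.~A. Nazarov and J.~Soko{\l}owski. Asymptotic analysis of shape functionals. \emph{J. Math. Pures Appl.}, 82:125--196, 2003.

\bibitem{Ob} U.~Oberst. Multidimensional constant linear systems. \emph{Acta Appl. Math.}, 20:1--175, 1990.

\bibitem{Pi} R.~Picard. A structural observation for linear material laws in classical mathematical physics. \emph{Math. Methods Appl. Sci.}, 32:1768--1803, 2009.

\bibitem{PS} H.~K. Pillai and S.~Shankar. A behavioral approach to control of distributed systems. \emph{SIAM J. Control Optim.}, 37:388--408, 1999.

\bibitem{SZ} J.~Soko{\l}owski and A.~\.Zochowski. On the topological derivative in shape optimization. \emph{SIAM J. Control Optim.}, 37:1251--1272, 1999.

\end{thebibliography}

\end{document}
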